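# How many setup plans does it take to approach the perfect information bound in robust lot-sizing?

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxing non-anticipativity in uncapacitated robust lot-sizing gives two lower bounds, depending on whether the setups are fixed in advance or chosen once the demand is known. We ask how many setup plans must be prepared in advance to close the gap between them. For every horizon and every compact convex set of non-negative demands, $k$ plans come within a factor $1+1/k$ of freely chosen setups, provided that the costs are of Wagner-Whitin type, or the setup costs are equal, or $k=1$. This factor is sharp up to $O(k^{-5/4})$, even for stationary costs. For arbitrary non-negative costs we obtain $1+O(\log k/k)$. For polyhedral uncertainty, we also show that the best polynomial-time approximation ratio for the problem with fixed setups is exactly the worst-case ratio between the two bounds, unless $\mathcal P=\mathcal{NP}$. That ratio lies between $9/5$ and $2$.

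**Keywords** robust optimization · perfect information · lot-sizing problem · finite adaptability · approximability

## 1 Introduction

In production planning, quantities are often easier to change than setups. A setup involves crews and machines that are booked ahead of time, so a plant may be able to keep only a few alternative schedules ready while it waits to learn the demand. We study the cost of this restriction when the demand lies in a convex uncertainty set and the worst case is to be minimized.

The two extreme situations appear in Santos et al (2018), who bound multi-stage robust lot-sizing problems from below by dropping the non-anticipativity constraints. In their problem $\mathcal{PI}$, all decisions are taken with perfect information. In their problem $\mathcal{PI}_1$, a single setup plan is fixed first. For polyhedral uncertainty they solve $\mathcal{PI}$ as a linear program. They prove that $\mathcal{PI}_1$ is $\mathcal{NP}$-hard by a reduction from the partition problem, and that it is polynomial for budgeted uncertainty with a diagonal deviation matrix. They do not bound the ratio between the two values, and their reduction does not exclude an approximation scheme for $\mathcal{PI}_1$.

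Between these extremes lies the problem $\mathcal{PI}_k$, in which $k$ setup plans are prepared and the best one is used. It is a finite adaptability problem in the sense of Bertsimas and Caramanis (2010). When the uncertainty affects only the objective, a number of solutions that exceeds the dimension is as good as full adjustability (Hanasusanto et al, 2015; Buchheim and Kurtz, 2017). The closest guarantees we know for fewer solutions are those of Kurtz (2021, 2024). In dimension $n$, they give additive errors proportional to $(n-k)/(k+1)$ and to $\ln((n+1)/k)$, with coefficients that depend on the data. Some dependence on $n$ is unavoidable for general problems. If one of $n$ items must be selected and the cost vector lies in the unit simplex, then $k$ solutions guarantee $1/k$ while full adjustability guarantees $1/n$.

We show that for lot-sizing the dimension plays no role. Under either of the two cost structures tested by Santos et al (2018), namely Wagner-Whitin costs and equal setup costs,
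$$opt(\mathcal{PI}_k)\le (1+1/k)\,opt(\mathcal{PI}),$$
and the coefficient of $1/k$ cannot be lowered. For arbitrary non-negative costs the factor is $2$ when $k=1$ and $1+O(\log k/k)$ in general. We then prove that every gap between $\mathcal{PI}_k$ and $\mathcal{PI}$ on a polyhedral instance is also a barrier to polynomial-time approximation. In particular, unless $\mathcal P=\mathcal{NP}$, no polynomial-time lower bound on $opt(\mathcal{PI}_1)$ has a better worst-case guarantee than $opt(\mathcal{PI})$. These results compare problems in which quantities are chosen with perfect information. They do not bound the cost of non-anticipativity itself.

Section 2 defines the problems, and Section 3 reduces their comparison to a rounding question. Section 4 proves the guarantees and Section 5 constructs worst-case instances. Section 6 deals with approximability, and Section 7 lists open questions. The Appendix proves two rounding lemmas.

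## 2 Problem description

### 2.1 Deterministic model

Let $H=\{1,\dots,n\}$ be the horizon. Period $i$ has a setup cost $g_i$ and unit production, holding and backlogging costs $c_i,h_i,p_i$, all non-negative. The costs are *stationary* if they do not depend on $i$. A unit produced at $i$ for the demand of $j$ costs
$$w_{ij}=c_i+\delta(i,j),\qquad \delta(i,j)=\sum_{l=i}^{j-1}h_l+\sum_{l=j}^{i-1}p_l .$$
We have
$$w_{ij'}\le w_{ij}+\delta(j,j'),\quad\text{with equality if $j$ lies between $i$ and $j'$.}\tag{1}$$

Put $\bar h_j=\sum_{l<j}h_l$, $\bar p_j=\sum_{l<j}p_l$, $a_i=c_i-\bar h_i$ and $b_i=c_i+\bar p_i$. Checking the cases $i\le j$ and $i\ge j$ gives
$$\max(a_i+\bar h_j,\ b_i-\bar p_j)=w_{ij},\qquad \min(a_i+\bar h_j,\ b_i-\bar p_j)=c_i-\delta(j,i).\tag{2}$$
The costs are of *Wagner-Whitin* type if $w_{ij}\ge c_j$ for all $i,j$. Equivalently, $a$ is non-increasing and $b$ is non-decreasing.

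A *plan* is a non-empty set $S\subseteq H$ of setup periods. We write $z(S)=\sum_{i\in S}z_i$ for the setup costs and for any vector of setup amounts, and we let $w(S)$ be the vector with entries $w_j(S)=\min_{i\in S}w_{ij}$. As there are no capacities, the cost of $S$ under demand $d$ is
$$f(S,d)=g(S)+d^Tw(S).$$

### 2.2 Robust model

The demand belongs to a compact convex set $U\subset\mathbb R^n_+$ that contains a non-zero vector. We define
$$opt(\mathcal{PI})=\max_{d\in U}\min_S f(S,d),\qquad opt(\mathcal{PI}_k)=\min_{S_1,\dots,S_k}\ \max_{d\in U}\ \min_{l\le k} f(S_l,d).$$
Thus $opt(\mathcal{PI}_1)\ge opt(\mathcal{PI}_2)\ge\dots\ge opt(\mathcal{PI})$, and the two ends are the bounds of Santos et al (2018). Excluding the empty plan is harmless, since it can serve only $d=0$. As in Buchheim and Kurtz (2017), the minimax theorem gives
$$\max_{d\in U}\min_{l}f(S_l,d)=\min_{\lambda}\max_{d\in U}\sum_l\lambda_l f(S_l,d),\tag{3}$$
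where $\lambda$ ranges over probability vectors.

An instance is *polyhedral* if $U=\{\bar d+\hat D\xi : W\xi\le q\}$, with $\xi$ of any dimension, and all data are rational. This includes convex hulls of listed rational scenarios. We denote by $\rho$ the supremum of $opt(\mathcal{PI}_1)/opt(\mathcal{PI})$ over polyhedral instances with $opt(\mathcal{PI})>0$.

## 3 Fractional setups

Let $B_j(r)=\{i\in H: w_{ij}\le r\}$. For $z\ge0$ with $z(H)\ge t$, define
$$\sigma_j^t(z)=\min\Big\{\sum_i w_{ij}v_i:\ 0\le v\le z,\ v(H)=t\Big\}=\int_0^\infty\big(t-z(B_j(r))\big)^+dr .$$
The equality holds because the minimum takes the cheapest $t$ units of $z$. We set $\pi_j(y)=\sigma^1_j(y)$, so that $\sigma_j^t(ty)=t\,\pi_j(y)$.

An integer vector $z$ can be viewed as a multiset with $z_i$ *copies* of period $i$. Each period $j$ ranks the copies by increasing $w_{ij}$, breaking ties by one fixed order. The next lemma distributes the copies among $k$ plans without loss.

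**Lemma 1** *Let $z\in\mathbb Z_+^n$ with $z(H)\ge k$. For each copy, the periods that rank it among their first $k$ form an interval. The copies can be colored with $k$ colors so that the first $k$ copies of every period have different colors. The color classes give plans $S_1,\dots,S_k$ with*
$$\sum_l g(S_l)\le g^Tz,\qquad \sum_l w_j(S_l)\le\sigma_j^k(z)\quad\forall j\in H.$$

*Proof* Fix a copy of $i$, and let $j$ lie between $i$ and $j'$. By (1), passing from $j$ to $j'$ increases the cost of this copy by $\delta(j,j')$ and the cost of any other copy by at most that amount. Hence its rank cannot improve as we move away from $i$, which proves the first claim.

Each period lies in exactly $k$ of the resulting intervals. Coloring the non-empty intervals greedily by increasing left end therefore uses $k$ colors and gives different colors to intersecting intervals. The remaining copies are colored arbitrarily. Finally, $\sigma_j^k(z)$ is the total cost of the first $k$ copies of $j$. □

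Let $Y=\{y\in[0,1]^n:y(H)\ge1\}$ and $F(y)=g^Ty+\max_{d\in U}d^T\pi(y)$. For polyhedral instances, minimizing $F$ is a linear program once the inner maximum is dualized. It is the continuous relaxation of the formulation of $\mathcal{PI}_1$ in Santos et al (2018). The following lemma combines (3) with the classical integrality of the facility location formulation of lot-sizing (see Pochet and Wolsey, 2006).

**Lemma 2** $opt(\mathcal{PI})=\min_{y\in Y}F(y)$.

*Proof* Apply (3) to the list of all plans, let $\lambda$ be optimal, and put $y_i=\sum_{S\ni i}\lambda_S$. Averaging the assignments used by the plans shows that $\pi(y)\le\sum_S\lambda_Sw(S)$. Hence $F(y)\le opt(\mathcal{PI})$.

Conversely, let $y\in Y$ be rational, with $Ny$ integer. Lemma 1 gives $N$ plans whose average cost is at most $F(y)$ for every $d\in U$, so $opt(\mathcal{PI})\le F(y)$. The inequality extends to all of $Y$ by continuity. □

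By Lemmas 1 and 2, to prove $opt(\mathcal{PI}_k)\le (N/k)\,opt(\mathcal{PI})$ it suffices to find, for an optimal $y$, a vector $z\in\mathbb Z^n_+$ such that
$$z(H)\ge k,\qquad g^Tz\le N g^Ty,\qquad \sigma^k_j(z)\le N\pi_j(y)\quad\forall j\in H.\tag{4}$$
These conditions no longer involve the uncertainty set.

## 4 Approaching the bound with $k$ plans

### 4.1 The factor $1+1/k$

We first treat the cases in which the sets $B_j(r)$ behave as intervals, together with the case of a single plan. The proof uses rounding with a random shift, which is common in inventory problems (e.g. Levi et al, 2008), and the filtering idea of Lin and Vitter (1992).

**Theorem 1** *Suppose that (a) the costs are of Wagner-Whitin type, or (b) all setup costs are equal, or (c) $k=1$. Then*
$$opt(\mathcal{PI}_k)\le\Big(1+\frac1k\Big)opt(\mathcal{PI}).$$

*Proof* Let $y$ minimize $F$. In cases (a) and (b), we may assume that $a$ is non-increasing and $b$ is non-decreasing on the support of $y$. This is immediate in case (a).

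In case (b), suppose that two periods $i\ne l$ of the support satisfy $a_i\le a_l$ and $b_i\le b_l$. By (2), moving the mass $y_l$ to $i$ does not increase $\pi(y)$, and it preserves $g^Ty$. Entries larger than $1$ cause no difficulty below. Repeat until no such pair remains. Since $b_i-a_i$ is non-decreasing in $i$, any $i<l$ in the support then satisfy $a_i>a_l$ and $b_i<b_l$.

By (2), each $B_j(r)$ now meets the support in consecutive elements. Let $Y_i=(k+1)\sum_{l\le i}y_l$ and, for $\theta\in[0,1)$, put
$$z_i=\lfloor Y_i+\theta\rfloor-\lfloor Y_{i-1}+\theta\rfloor .$$
The mean of $z$ over $\theta$ is $(k+1)y$, so some $\theta$ gives $g^Tz\le(k+1)g^Ty$. The vector $z$ vanishes outside the support, and telescoping gives $z(B_j(r))>(k+1)\,y(B_j(r))-1$. Hence $z(H)\ge k$ and
$$\big(k-z(B_j(r))\big)^+\le(k+1)\big(1-y(B_j(r))\big)^+ .$$
Integrating over $r$ yields (4) with $N=k+1$.

In case (c), let $y\in Y$ be rational, with $Ny$ integer. The integral formula for $\pi_j$ implies $y(B_j(2\pi_j(y)))\ge1/2$. Apply Lemma 1 to $z=2Ny$ with $N$ colors. The first $N$ copies of $j$ lie in $B_j(2\pi_j(y))$, so each of the $N$ plans satisfies $w(S_l)\le2\pi(y)$. One of them has $g(S_l)\le 2g^Ty$. Thus $opt(\mathcal{PI}_1)\le2F(y)$, and we conclude by continuity. □

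### 4.2 Arbitrary costs

In general, (2) shows that the sets $B_j(r)$ are quadrants in the $(a,b)$-plane, and the telescoping argument fails. We divide the periods according to the size of their production cost relative to a local radius. Those at either extreme can be rounded along two linear orders. The others turn out to interact only locally in time.

We need two rounding tools, proved in the Appendix. The first is a version with costs of the two-way rounding of Knuth (1995). The second follows Karmarkar and Karp (1982) and the use of monotone matrices by Eisenbrand et al (2013). A column is *unimodal* if it is first non-decreasing and then non-increasing.

**Lemma 3** *Given $x\ge0$ and two linear orders of its indices, there is an integer $z\ge0$ with $g^Tz\le g^Tx$ and $|z(P)-x(P)|\le1$ for every prefix $P$ of either order.*

**Lemma 4** *Let $x\ge0$ have total mass at most $M$, where $M\ge2$. Let $A^1,A^2,A^3$ be matrices with entries in $[0,1]$ and unimodal columns. There is an integer $z\ge0$ with $g^Tz\le g^Tx$ and $\|A^s(z-x)\|_\infty\le C_0\log M$ for $s=1,2,3$, where $C_0$ is an absolute constant.*

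**Theorem 2** *There is an absolute constant $C$ such that, for all non-negative costs and all $k\ge2$,*
$$opt(\mathcal{PI}_k)\le\Big(1+\frac{C\log k}{k}\Big)opt(\mathcal{PI}).$$

*Proof* Put $D=C_0\log(11k^3)$, $\beta=2D+6$ and $N=k+3\beta+1$. We may assume $N\le2k$, because Theorem 1(c) covers the finitely many other values of $k$. Let $y$ minimize $F$ and let $x=Ny$, so that $x_i\le2k$. We construct $z$ satisfying (4).

*Step 1: radii.* Define
$$r_j=\min\{r\ge0: x(B_j(r))\ge k+\beta\},\qquad r'_j=(1-1/k)\,r_j .$$
By (1), $r_{j'}\le r_j+\delta(j,j')$, and the same inequality follows for $r'$. Using the equality case of (1), we get:
$$r_j-w_{ij}\ \text{ and }\ r'_j-w_{ij}\ \text{ do not increase as $j$ moves away from $i$.}\tag{5}$$
Partition $H$ into
$$H_1=\{i: c_i\le r_i/k\},\quad H_2=\{i: r_i/k<c_i\le r_i'\},\quad H_3=\{i: r'_i<c_i\le r_i\},\quad H_4=\{i: c_i>r_i\}.$$
By (5), $H_4$ meets no $B_j(r_j)$ and $H_3$ meets no $B_j(r_j')$. We set $z=0$ on $H_4$ and write $e=z-x$.

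*Step 2: rounding $H_1$ and $H_3$.* Apply Lemma 3 to each of these two sets, ordered by increasing $a_i$ and by increasing $b_i$. For $i\in H_1$ and any $j$,
$$c_i-\delta(j,i)\le\big(r_j+\delta(j,i)\big)/k-\delta(j,i)\le r_j/k .$$
Let $r\ge r_j/k$. By (2), the two prefixes $\{i\in H_1:a_i+\bar h_j\le r\}$ and $\{i\in H_1:b_i-\bar p_j\le r\}$ have union $H_1$ and intersection $H_1\cap B_j(r)$. The same argument applies to $H_3$ with $r=r_j$. Inclusion-exclusion gives
$$|e(H_1\cap B_j(r))|\le3\ \text{ for } r\ge r_j/k,\qquad |e(H_3\cap B_j(r_j))|\le3.\tag{6}$$

*Step 3: locality of $H_2$.* Let $i\in H_2\cap B_j(r_j)$. We claim that the periods of $H_2$ between $i$ and $j$, both included, have $x$-mass at most $5k^3$. We treat $i\le j$, the other case being symmetric.

Put $u_t=r_t-w_{it}$. By (5), $u_t$ is non-increasing on $[i,j]$ and stays in $[0,r_i]$. Moreover $r_i>0$, since $i\in H_2$. Take $i\le s<t\le j$ and $l\in H_2\cap(s,t]$. Then $r_l\ge w_{il}\ge c_i>r_i/k$, and therefore
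$$w_{lt}\le r_l-\frac{r_l}k+\delta(l,t)=u_l+w_{it}-\frac{r_l}k\le u_s+w_{it}-\frac{r_i}{k^2}.$$
If $x(H_2\cap(s,t])\ge2k$, the last expression is an upper bound on $r_t$, so $u_t\le u_s-r_i/k^2$. Hence $(i,j]$ contains at most $k^2$ disjoint intervals of this kind. Cut off shortest such intervals from left to right. Each has $H_2$-mass below $4k$, and the remainder has $H_2$-mass below $2k$. Including $x_i$, the total is at most $4k^3+4k\le5k^3$, as claimed.

*Step 4: rounding $H_2$.* Cut $H_2$ into consecutive blocks with mass in $(10k^3,11k^3]$, allowing the last block to be lighter. By Step 3, each $B_j(r_j)$ meets at most two blocks. On each block, apply Lemma 4 to the matrices with rows $j\in H$, columns $i$ and entries
$$\mathbf 1[w_{ij}\le r_j],\qquad \mathbf 1[w_{ij}\le r_j'],\qquad \frac{(r'_j-w_{ij})^+}{(r'_j-w_{ij})^++w_{ij}} .$$
Here $w_{ij}\ge c_i>0$, and the columns are unimodal by (1) and (5). The third entry multiplied by $r'_j$ equals $\int_0^{r_j'}\mathbf 1[w_{ij}\le r]\,dr$.

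*Step 5: conclusion.* We have $g^Tz\le g^Tx$. For $r<r_j$ we have $x(B_j(r))<k+\beta\le2k$. So the range $r<r_j/k$, which (6) does not cover, contributes at least $-2r_j$ to the integral of $e(H_1\cap B_j(r))$. Adding the errors of Steps 2 and 4 gives
$$e(B_j(r_j))\ge-\beta,\qquad e(B_j(r'_j))\le\beta,\qquad\int_0^{r'_j}e(B_j(r))\,dr\ge-\beta r_j .$$
The first inequality yields $z(B_j(r_j))\ge k$. Thus $z(H)\ge k$, and $\sigma_j^k(z)=0$ if $r_j=0$. If $r_j>0$, the second yields $z(B_j(r))\le k+2\beta$ for $r\le r_j'$. With the third, we obtain
$$\begin{aligned}\sigma_j^k(z)&\le\int_0^{r_j'}\big(k+2\beta-z(B_j(r))\big)dr+k(r_j-r_j')\\&\le\int_0^{r'_j}\big(k+2\beta-x(B_j(r))\big)dr+(\beta+1)r_j\\&\le\int_0^{r_j}\big(N-x(B_j(r))\big)dr\ \le\ N\pi_j(y).\end{aligned}$$
This proves (4). □

## 5 Worst-case instances

Both constructions below use *windows* of time. Each window has a scenario that is expensive for any plan with no suitable setup in it. A plan that avoids these expenses must then pay one setup for each window of a disjoint family.

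### 5.1 Many plans

The weights in (3) need not be equal, so we need a family of windows for each possible weight. The difficulty is to fit all these families on one horizon with the same costs.

**Theorem 3** *As $k\to\infty$, there are polyhedral instances with stationary costs and $h,p>0$ for which*
$$\frac{opt(\mathcal{PI}_k)}{opt(\mathcal{PI})}\ge1+\frac1k-O(k^{-5/4}).$$

*Proof* Let $k\ge256$, $\mu=\lfloor k^{1/4}\rfloor$, $m=4\mu$ and $R=k\mu$.

*Step 1: an auxiliary motion.* Runners $q=0,\dots,m$ start at position $0$ on a circle with positions $0,\dots,R-1$. In each of $R$ rounds, runner $q$ advances by $q$. If all pairwise circular distances exceed $m$ at the start of a round, the round is performed in one step. Otherwise it takes $m$ steps, and runner $q$ advances by $1$ in each of the first $q$. In either case, no runner passes strictly over a position that is occupied at the start of the step.

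Consider two runners whose indices differ by $\Delta$, and let $\gamma=\gcd(\Delta,R)$. Over the $R$ rounds, the difference of their starting positions equals each multiple of $\gamma$ modulo $R$ exactly $\gamma$ times. So they start within distance $m$ in at most $\gamma(2m/\gamma+1)\le3m$ rounds. There are at most $m^2$ pairs, so the number $T$ of steps satisfies $T\le R+3m^4$.

Let $\varphi_q(t)$ be the position of runner $q$ before step $t\in\{1,\dots,T\}$, and let $e_q(t)\le q$ be its advance in that step. Runner $0$ never moves, so $\varphi_q(t)+e_q(t)\le R$. Equality holds for exactly $q$ values of $t$, one per lap.

*Step 2: the instance.* Consider *sites* $1,\dots,L$, where $L=(T+1)R$, and mark the sites $s_q(t)=tR-\varphi_q(t)$. Let $M$ be a large integer and $\eta=R^2/M$. Site $s$ is placed at period $\tau_s$, where $\tau_1=1$ and the gap $\ell_s=\tau_{s+1}-\tau_s$ equals $M^{L-s}$ if $s$ is marked and $1$ otherwise. We take $n=\tau_L$, $c=0$, $g=h=1$ and $p=n$.

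Fix $q$ and $t$, and write $s=s_q(t)$, $e=e_q(t)$ and $s'=s+R-e$. The window $W_q(t)$ is the set of periods $(\tau_s,\tau_{s'}]$. Its scenario has demand $\mu R/((q+\eta)\ell_s)$ at period $\tau_{s'}$ and no other demand. Let $U$ be the convex hull of these scenarios. A plan with no setup in $W_q(t)$ pays at least $\ell_s$ per unit in this scenario, that is, at least
$$\mu R/(q+\eta)\tag{7}$$
in addition to its setups.

*Step 3: an upper bound on $opt(\mathcal{PI})$.* Consider the $R$ plans formed by the residue classes of sites modulo $R$. Each has $T+1$ setups and contains exactly one site of $(s-e,s']$. From that site, exactly $e$ of the plans carry the demand across the gap $\ell_s$.

The interval $(s-e,s)$ lies in $((t-1)R,tR]$, whose marked sites all come from step $t$. By Step 1, it contains no marked site. Hence every other gap crossed is at most $\ell_s/M$. The average unit cost is therefore at most $\ell_s(e/R+R/M)\le\ell_s(q+\eta)/R$. By linearity of the average cost in $d$,
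$$opt(\mathcal{PI})\le T+1+\mu .$$

*Step 4: disjoint windows.* For fixed $q$, the windows $W_q(1),\dots,W_q(T)$ are disjoint, since each ends no later than the next begins. When $\varphi_q(t)+e_q(t)=R$, the window $W_q(t)$ ends at site $tR$, and the next one, if any, begins after site $(t+1)R$. The window $W_0(t)$ fits between them. We thus have $T+q$ disjoint windows, and missing any one of them costs at least (7).

*Step 5: a lower bound on $opt(\mathcal{PI}_k)$.* Take plans $S_1,\dots,S_k$ with weights $\lambda$, and define $K$ by $\mu K=\max_{d\in U}\sum_l\lambda_ld^Tw(S_l)$. We show that
$$\sum_l\lambda_l|S_l|+\mu K\ge T+2\mu-2.\tag{8}$$
We may assume $K\le T+2$. Put $K'=\max(K,1/2)$ and $\nu_l=\lambda_lR/K'$. If $q+\eta<\nu_l$, then (7) forces $S_l$ to meet all $T+q$ windows of Step 4. Taking the largest such $q\le m$, we find that $\nu_l>\eta$ implies
$$|S_l|\ge T+\min(m,\nu_l)-1-\eta .$$
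The plans with $\nu_l\le\eta$ have total weight at most $k\eta(T+2)/R$, and for them the right-hand side is at most $T$. So, for $M$ large enough in terms of $k$,
$$\sum_l\lambda_l|S_l|\ge T-2+\sum_l\lambda_l\min(m,\nu_l).$$
Since $\lambda_l^2\ge2\lambda_l/k-1/k^2$ and $m\ge2R/(kK')$, we have
$$\lambda_l\min(m,\nu_l)\ge\frac R{K'}\Big(\frac{2\lambda_l}k-\frac1{k^2}\Big).$$
The right-hand sides sum to $\mu/K'$. Finally $\mu/K'+\mu K\ge2\mu$, both when $K\ge1/2$ and when $K<1/2$. This proves (8).

By (3) and (8), the ratio is at least $1+(\mu-3)/(T+\mu+1)$. The theorem follows because $T+\mu+1\le k(\mu+770)$. □

Theorems 1 and 3 answer our question for Wagner-Whitin costs and for equal setup costs. As $\varepsilon\to0$, the worst-case number of plans needed to come within a factor $1+\varepsilon$ of $opt(\mathcal{PI})$ is $(1+o(1))/\varepsilon$.

### 5.2 One plan

For $k=1$ we use the numbers $6,8,9,12$. The difference of any two of them divides both, a property studied by Heath-Brown (1984) for a different purpose.

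**Theorem 4** $9/5\le\rho\le2$.

*Proof* The upper bound is Theorem 1(c). For the lower bound, take sites $1,\dots,72$. For each $\ell\in\{6,8,9,12\}$, partition them into $72/\ell$ windows $(s,t]$ of length $\ell$. Add the empty window $(0,0]$, of length $0$.

No two windows $(s,t]$ and $(s',t']$ satisfy $s<s'$ and $t'<t$. Indeed, if their lengths are $\ell>\ell'>0$, all four endpoints are multiples of $\ell-\ell'$, which would force $\ell\ge\ell'+2(\ell-\ell')$.

Let $M>1$. Site $i$ is a period with setup cost $1$ and production cost $M^{-i}$. Window $(s,t]$ has its own period, placed after site $t$ and before site $t+1$, with setup cost $0$ and production cost $M^{-s}$. Windows with the same $t$ are placed by increasing $s$. We take $h=0$ and $p=1$.

By the previous paragraph, $s$ is non-decreasing along the window periods. So the period of window $(s,t]$ is served at unit cost at most $M^{-s-1}$ from the sites in $(s,t]$, at cost $M^{-s}$ from itself, and at cost at least $M^{-s}$ from every other period. The scenario of this window places demand $72M^s/(16-\ell)$ at its period, where $\ell=t-s$. Let $U$ be the convex hull of these scenarios.

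Consider the $16$ plans that contain all window periods and one residue class of sites modulo $16$. Their average setup cost is $9/2$, and a fraction $(16-\ell)/16$ of them have no site in a given window of length $\ell$. Hence $opt(\mathcal{PI})\le9+18/M$.

Now take any plan, and let $\ell$ be the largest length of a window in which it has no site. It has a site in every longer window, which gives the following lower bounds.

| $\ell$ | 0 | 6 | 8 | 9 | 12 |
|---|---|---|---|---|---|
| setup cost | 12 | 9 | 8 | 6 | 0 |
| scenario cost $72/(16-\ell)$ | 9/2 | 36/5 | 9 | 72/7 | 18 |

In each column the two costs sum to at least $81/5$. Letting $M\to\infty$ gives $\rho\ge9/5$. □

## 6 Approximability

We now turn any gap instance into a hardness result. The approach is in the spirit of Raghavendra (2008), but it needs no unique games assumption. It rests on the following theorem.

**Theorem 5** (Guruswami and Lee, 2018) *For all integers $N,Q\ge2$ and all $\varepsilon'>0$, it is $\mathcal{NP}$-hard to distinguish the following cases for a $QN$-uniform hypergraph.*

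1. *The vertices have an $N$-coloring in which every hyperedge contains each color at least $Q-1$ times.*
2. *Every set that contains at least a fraction $\varepsilon'$ of the vertices contains a hyperedge.*

**Theorem 6** *Fix $k$ and a polyhedral instance $I$ with $V=opt(\mathcal{PI})>0$ and $V_k=opt(\mathcal{PI}_k)$, and let $1\le\gamma<V_k/V$. Given a polyhedral instance and a number $\kappa$, it is $\mathcal{NP}$-hard to distinguish $opt(\mathcal{PI}_1)\le\kappa$ from $opt(\mathcal{PI}_k)>\gamma\kappa$. If $I$ has stationary costs with $h,p>0$, this holds for instances with the same stationary costs.*

*Proof* Let $n$, $w$ and $U$ refer to $I$. The function $F$ has a rational minimizer. So the proof of Lemma 2 gives $N\ge2$ plans $T_1,\dots,T_N$, possibly repeated, whose average cost is at most $V$ throughout $U$. Choose $\varepsilon\in(0,1)$ and $Q\ge2$ with $(1-\varepsilon)^2V_k>\gamma(1+N/Q)V$. Choose an integer $\Lambda\ge\max_{i,j}w_{ij}$ with $\varepsilon\Lambda\max_{d\in U}\|d\|_1\ge V_k$. We apply Theorem 5 with $\varepsilon'=\varepsilon2^{-nk}$.

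Given a hypergraph with vertex set $X$, concatenate one copy of $I$ for each vertex. The holding and backlogging costs between consecutive copies are $\Lambda$. For a hyperedge $E$ and $d\in U$, scenario $(E,d)$ places demand $|X|\,d/(QN)$ in each copy of $E$ and no demand elsewhere. The new uncertainty set is the convex hull of these scenarios. It suffices to list those for which $d$ is a vertex of $U$, so the construction has polynomial size. Put $\kappa=(1+N/Q)|X|V$.

*Case 1.* Let $\chi$ be the coloring. Each color appears at most $Q+N$ times in each hyperedge. In copy $v$, use the plan $T_{\chi(v)+s}$, with indices modulo $N$. For some shift $s$, the total setup cost is at most $\frac{|X|}N\sum_tg(T_t)$. The remaining cost in scenario $(E,d)$ is at most $(1+\frac NQ)\frac{|X|}N\sum_td^Tw(T_t)$. Hence $opt(\mathcal{PI}_1)\le\kappa$.

*Case 2.* Take $k$ plans with weights $\lambda$. The *type* of a vertex is the $k$-tuple $(S_1,\dots,S_k)$ of their restrictions to its copy, some of which may be empty. There are at most $2^{nk}$ types. Call a type *frequent* if at least $\varepsilon'|X|$ vertices have it. All but at most $\varepsilon|X|$ vertices have a frequent type.

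Choose a frequent type that minimizes $G=\sum_l\lambda_lg(S_l)$. The weighted setup cost over the whole horizon is then at least $(1-\varepsilon)|X|G$. Some hyperedge $E$ has all its vertices of this type. In scenario $(E,d)$, plan $l$ pays at least $|X|\,d^Tw(S_l)$ if $S_l\neq\emptyset$, and at least $|X|\Lambda\|d\|_1$ otherwise.

If the empty restrictions have total weight at least $\varepsilon$, some scenario has weighted cost at least $|X|V_k$, by the choice of $\Lambda$. Otherwise, renormalize the weights of the non-empty restrictions and apply (3) in $I$. This gives
$$G+\max_{d\in U}\sum_{l:S_l\ne\emptyset}\lambda_l\,d^Tw(S_l)\ge(1-\varepsilon)V_k .$$
In both situations, the worst-case weighted cost is at least $(1-\varepsilon)^2|X|V_k>\gamma\kappa$. By (3), $opt(\mathcal{PI}_k)>\gamma\kappa$.

For stationary costs, separate consecutive copies by $2\lceil\Lambda/\min(h,p)\rceil$ periods without demand instead. When forming restrictions in Case 2, count a setup in such a period as a setup in the nearest period that belongs to a copy. This does not increase its unit costs for that copy, and its original unit costs for every other copy are at least $\Lambda$. The same estimates therefore hold. □

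For one plan there is a matching algorithm, which does not need to know the value of $\rho$.

**Theorem 7** *On polyhedral instances, one can find in polynomial time a plan whose worst-case cost is at most $\rho\cdot opt(\mathcal{PI})$. For every $1\le\gamma<\rho$, it is $\mathcal{NP}$-hard to approximate $opt(\mathcal{PI}_1)$ within a factor $\gamma$.*

*Proof* The hardness follows from Theorem 6. For the algorithm, compute a minimizer $y$ of $F$, and put $\pi=\pi(y)$ and $C=\max_{d\in U}d^T\pi$. For each $K$ in the list $\{0\}\cup\{w_{ij}/\pi_j:\pi_j>0\}$, find a plan $S$ of least setup cost with $w(S)\le K\pi$, if there is one. By Lemma 1 with $k=1$, each setup serves an interval of periods. So this is a shortest path problem over partitions of $H$ into intervals, where interval $J$ has length $\min\{g_i:w_{ij}\le K\pi_j\ \forall j\in J\}$. Return the plan that minimizes $g(S)+KC$, which is an upper bound on its worst-case cost.

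For the analysis, let $U_M$ be the convex hull of the vectors $(C/\pi_j)\mathbf e_j$ for $\pi_j>0$ and $M\mathbf e_j$ for $\pi_j=0$, where $\mathbf e_j$ is the $j$-th unit vector. This set contains a non-zero vector because $U$ does. Since $d^T\pi\le C$ on $U_M$, Lemma 2 shows that its perfect information bound is at most $F(y)$. By the definition of $\rho$, or by Theorem 1(c) if that bound is zero, some plan $S$ costs at most $\rho F(y)$ throughout $U_M$.

For $M$ large, this forces $w_j(S)=0$ whenever $\pi_j=0$. The least $K\ge0$ with $w(S)\le K\pi$ then belongs to the list, and $g(S)+KC\le\rho F(y)=\rho\cdot opt(\mathcal{PI})$. □

**Corollary 1** *For fixed $k$, problem $\mathcal{PI}_k$ has a polynomial-time $(1+1/k)$-approximation on polyhedral instances with Wagner-Whitin costs or equal setup costs. For large fixed $k$, it is $\mathcal{NP}$-hard to approximate within $1+1/k-O(k^{-5/4})$, even for stationary costs.*

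*Proof* The proof of Theorem 1(a) and (b) solves one linear program, compares at most $n+1$ roundings and colors an interval graph. The hardness follows from Theorems 3 and 6, since $opt(\mathcal{PI}_k)\le opt(\mathcal{PI}_1)$. □

## 7 Concluding remarks

In uncapacitated lot-sizing with convex demand uncertainty, the number of setup plans needed to approach the perfect information bound can be bounded in terms of the accuracy alone. For both cost families tested by Santos et al (2018), ten plans lose at most ten percent, whatever the horizon and the convex uncertainty set.

Three questions remain open. We have identified the approximation threshold of $\mathcal{PI}_1$ with $\rho$, but we have only located $\rho$ in $[9/5,2]$. We do not know whether the logarithm in Theorem 2 is necessary. Finally, our worst-case instances use specially built polytopes, and it would be interesting to find the sharp ratios for budgeted uncertainty with a diagonal deviation matrix.

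## A Proof of Lemma 3

Consider the polytope of vectors $z\ge0$ with $\lfloor x(P)\rfloor\le z(P)\le\lceil x(P)\rceil$ for every prefix $P$ of either order. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41), so this polytope is integral. It contains $x$. Hence a vertex that minimizes $g^Tz$ has the required properties. □

## B Proof of Lemma 4

A unimodal column is its running maximum minus a non-decreasing column, and both have entries in $[0,1]$. It therefore suffices to treat six matrices with entries in $[0,1]$ and non-decreasing columns.

Start from $x$. Let $\phi$ be the fractional part of the current vector, and let $\alpha$ be its total mass. For each matrix $A$, the entries of $A\phi$ are non-decreasing and lie in $[0,\alpha]$. Group the rows according to $\lfloor(A\phi)_j/48\rfloor$, and select the first and last row of each group. This selects at most $12(\alpha/48+1)$ rows in all.

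Consider the vectors $\phi'\ge0$ that give the same value as $\phi$ on each selected row and satisfy $g^T\phi'=g^T\phi$. They form a non-empty pointed polyhedron, which has a vertex with at most $\alpha/4+13$ non-zero entries. Replace $\phi$ by such a vertex. Since $\phi'\ge0$, the value of each row stays between those of the two selected rows of its group, so it changes by at most $48$. If $\alpha\ge52$, the new fractional part has mass at most $\alpha/4+13\le\alpha/2$.

After at most $\log_2M$ iterations we have $\alpha<52$, and we round down. This does not increase the cost and changes each row by at most $52$. The total error on each row of the six matrices is thus at most $48\log_2M+52$. □
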